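# Gricean Speakers Can Hide Entailment: Sharp Minimax Bounds on Learning It from Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill, Warstadt and Linzen (2022) proposed reading entailment off the probabilities of two-sentence texts written by Gricean speakers. Their test has false positives, and they ask whether another use of form avoids them. We determine what a correct test must cost in their model, which does not assume that the language has negation. First, we give a language of $N$ equally costly sentences in which a rational speech acts (RSA) speaker of rationality 1 follows the same unigram model for $N/2-1$ steps, however the sentences are paired into synonyms. Second, we find the worst-case number $n$ of texts needed to tell whether $x$ entails $y$, or whether $y$ fails for at least a fraction $\varepsilon$ of the authors who assert $x$. Suppose that $x$ occurs in at least half of the texts, and that costs $c$ are known and measured relative to ending the text. For fixed $\varepsilon$, as $c(x),c(y)\to\infty$,

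$$\ln n=(\kappa+o(1))\;c(x)\,e^{c(y)}\ln(1/\varepsilon).$$

At every rationality, $\kappa=1$ over all truthful Gricean speakers and $\kappa=1/2$ over RSA speakers with a literal listener. When cost is proportional to length, the worst-case corpus size is therefore doubly exponential in the length of $y$.

## 1 Introduction

A language model (LM) sees what authors write, but not the beliefs behind it. Bender and Koller (2020) take this to rule out learning meaning. Merrill et al. (2022) reply that cooperative authors (Grice, 1975) leave traces of meaning in text. An entailed sentence is exactly as uninformative as a repeated one, so if $x$ entails $y$, then

$$\frac{p(xy)}{p(x\#)}=\frac{p(yy)}{p(y\#)},\tag{1}$$

where $\#$ ends the text. They bound the corpus size needed to check (1) by a single exponential in sentence length, and estimate about $10^{10}$ training sentences for four-word $x$ and $y$.

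Spector and Chemla later found that (1) can also hold when $y$ nearly contradicts $x$. The resulting erratum leaves open whether form can separate the two cases. Merrill et al. (2024) evaluate the test on neural LMs, assuming that near contradiction is rare. Other formal limitations concern different settings: equivalence of expressions under assertion queries (Merrill et al., 2021), and recovery of one speaker's intention from one utterance (Cheng and Cotterell, 2026). None of these results excludes a repaired test that is about as cheap as (1).

In this paper, we show that no such repair exists in this model, and we find the cost of the best one.

We begin with a simple example. In Theorem 1, an RSA speaker of rationality 1 uses $N$ sentences that come in synonymous pairs. The ideal LM is exactly a unigram model on texts of up to $N/2-1$ sentences, whatever the pairing. A version of the example, with the sentence costs behind the estimate of $10^{10}$, needs more than $10^{13000}$ texts to reveal whether two four-word sentences are synonyms.

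We then turn to the minimax problem with known costs. For truthful Gricean speakers, Theorem 2 shows that the number of texts needed is $\Theta(\varepsilon^{-\gamma})$ at fixed costs, with $\gamma$ in closed form. The exponent $\gamma$ itself grows exponentially with the cost of $y$. Theorem 3 restricts to literal listeners who use the true prior, as in the experiments of Merrill et al. (2022). For costly sentences, this restriction asymptotically halves the logarithm of the corpus size, at every rationality.

The proofs use repetitions of $x$ as a clock for measuring how long an author waits before saying $y$. Repetition as a baseline comes from Merrill et al. (2022), and Merrill et al. (2024) use longer runs of repetitions to cancel listener noise. Authors who do not believe $y$ wait forever, like the cured fraction in survival analysis (Maller and Zhou, 1996). We pair polynomial estimators with moment-matching lower bounds, a method from functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). A lemma of Gravin et al. (2023) keeps the rest of the text from serving as a better clock.

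In summary, entailment can be tested in Gricean text, but the worst-case price is doubly exponential. The lower bounds apply to every procedure that uses only the corpus, including any LM trained on it. They rely on the absence of a cheap sentence known to deny $y$ (§6).

## 2 Definitions

### 2.1 Sentences and Worlds

We use the framework of Merrill et al. (2022). There is a finite set $\mathcal X$ of sentences and a countable set $\mathcal W$ of worlds, or belief states, with a prior $p(w)>0$. Each sentence $u$ denotes a nonempty set $[u]\subseteq\mathcal W$, and $x$ *entails* $y$ if $[x]\subseteq[y]$.

A *token* is a sentence or the end symbol $\#$, with $[\#]=\mathcal W$. A text $z$ denotes the intersection $[z]$ of the denotations of its tokens. It is *complete* if it ends in $\#$.

### 2.2 Speakers and Texts

Each token has a cost $c(u)$, and we write $q(u)=e^{-c(u)}$. Shifting all token costs equally will not change the speaker, so we set $c(\#)=0$. A listener assigns a distribution $\ell(\cdot\mid z)$ on worlds to each satisfiable text. We put $\ell(w\mid z)=0$ for unsatisfiable $z$.

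**Definition 1.** A *Gricean speaker* with rationality $\alpha>0$, in world $w$ and after text $z$, chooses the next token $u$ with probability proportional to its *weight*

$$q(u)\left(\frac{\ell(w\mid zu)}{\ell(w\mid z)}\right)^{\alpha}.$$

The listener satisfies two conditions:

* **Truthfulness:** $\ell(w\mid z)>0$ if and only if $w\in[z]$.
* **Redundancy:** $\ell(\cdot\mid zu)=\ell(\cdot\mid z)$ whenever $[z]\subseteq[u]$.

So false sentences have weight $0$ and redundant ones have weight $q(u)$. This is Definition 6 of Merrill et al. (2022) as it is used in their Lemma 2 and their erratum. (They display the redundancy condition world by world. Read to the letter, that version would exclude the listener in their experiments.)

**Definition 2.** An *RSA speaker* is a Gricean speaker whose listener is literal and uses the true prior: $\ell(w\mid z)=p(w\mid[z])$. A true token then has weight $q(u)\,p([u]\mid[z])^{-\alpha}$.

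This is the depth-one speaker of Goodman and Frank (2016).

To generate a text, we draw $w$ from the prior and run the speaker until $\#$. This terminates almost surely, since at most $|\mathcal X|$ tokens are nonredundant and the redundant tokens, including $\#$, have fixed weights. The *ideal LM* gives the probability $p(z)$ that the text begins with $z$.

### 2.3 Entailment Tests

Fix distinct sentences $x,y$, and write

$$a=q(x),\qquad b=q(y),\qquad A=1+a,\qquad B=1+a+b.$$

The *violation rate* is

$$v=\Pr\big[\,w\notin[y]\ \big|\ x\text{ occurs in the text}\,\big].$$

Every world in $[x]$ produces $x$ with positive probability, so $v=0$ if and only if $x$ entails $y$.

**Definition 3.** Fix $\alpha,a,b>0$ and $\varepsilon\in(0,1)$. Call a speaker *admissible* if $x$ occurs with probability at least $1/2$ and either $v=0$ or $v\ge\varepsilon$. Let $n_{\rm G}$ be the least $n$ with the following property. For every $\mathcal X$ and $c$ with the given $a,b$, some test decides from $n$ independent complete texts whether $v=0$, with error at most $1/3$ on every admissible Gricean speaker. Define $n_{\rm RSA}$ likewise for RSA speakers.

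The test knows $\mathcal X$, $c$ and $\alpha$. It does not know the denotations, the prior or the listener. Requiring $x$ to be frequent ensures that the difficulty does not come from a rare premise. Our tests use only texts containing $x$, so if $x$ has frequency $f$, the upper bounds grow by a factor $O(1/f)$.

For lower bounds we use Le Cam's method (Tsybakov, 2009). If a test on $n$ samples separates laws $\mathcal P$ and $\mathcal Q$ with error at most $1/3$, then their total variation distance satisfies

$$1/3\le \mathrm{TV}(\mathcal P^{n},\mathcal Q^{n})\le n\,\mathrm{TV}(\mathcal P,\mathcal Q).\tag{2}$$

## 3 Speakers Who Look Like a Unigram Model

Take $d$ *concepts* and an integer $k$ with $2\le k\le d-1$. A world is a set of $k$ concepts, and the prior is uniform. There are $N=2d$ sentences, each with $q(u)=b$. A *pairing* assigns two sentences to each concept. A sentence is true in the worlds that contain its concept.

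**Theorem 1.** *Let $p$ be the RSA speaker for this language with $\alpha=1$.*

1. *If the first $t-1$ tokens of $z=z_1\cdots z_t$ mention fewer than $k$ concepts, then*
$$p(z)=\prod_{i=1}^t\frac{q(z_i)}{1+Nb}.$$
*In particular, all pairings give the same ideal LM on texts of at most $k$ tokens.*
2. *Paired sentences entail each other. For unpaired sentences, $v=(d-k)/(d-1)$.*
3. *A test that decides whether $x$ entails $y$ with error at most $1/3$ under every pairing needs at least $\frac13\left(1+\frac1{Nb}\right)^k$ complete texts.*

*Proof.* Suppose the text so far mentions $j<k$ concepts. Then $2j$ sentences are redundant. Another $2(k-j)$ are true, and each has conditional probability $(k-j)/(d-j)$. In every consistent world, the total weight is therefore

$$1+2jb+2(k-j)\,b\,\frac{d-j}{k-j}=1+Nb.$$

The text $z$ mentions at most $k$ concepts, so it is satisfiable. The conditional probabilities telescope, giving

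$$p(z\mid w)=\frac{\mathbf 1\{w\in[z]\}}{p([z])}\prod_{i=1}^t\frac{q(z_i)}{1+Nb}.$$

Averaging over $w$ proves part 1.

Paired sentences have the same denotation. By symmetry, all worlds in $[x]$ are equally likely to produce $x$. A fraction $(d-k)/(d-1)$ of them omit any given other concept. This proves part 2.

For part 3, compare a pairing that joins $x$ and $y$ with one that does not. By part 1, the two text laws agree on all complete texts of at most $k$ tokens. The remaining texts have probability $(Nb/(1+Nb))^k$ under both. Now apply (2). ∎

**Example.** Appendix E of Merrill et al. (2022) takes an effective vocabulary of 20 words and a cost of $\ln 21$ per word. Treat $\#$ as a sentence of zero words, and let $\mathcal X$ be all $N=20^L$ strings of $L\ge2$ words, so $b=21^{-L}$. Choose $k=N/4$, which gives $v>1/2$ for unpaired sentences. Theorem 1 then requires

$$n\ \ge\ \tfrac13\,(1+1.05^L)^{20^L/4}.$$

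This exceeds $10^{31}$ for two-word sentences and $10^{13000}$ for four-word sentences.

### 3.1 Discussion

Every pair of sentences in this language satisfies (1). Every pair also passes the test of Merrill et al. (2024) with repeated premises, for any number of repetitions. These false positives need not be near contradictions. For unpaired sentences $p([y]\mid[x])=(k-1)/(d-1)$, which can be placed near any point of $[0,1]$.

Taking $k=d-1$ shows that a rule valid for all Gricean speakers must consult texts of at least $N/2$ tokens, even when it has exact probabilities. When $\mathcal X$ contains all sentences of one length, this is exponential in that length.

The example does not conflict with the sample bound of Merrill et al. (2022). Their bound concerns estimating the two sides of (1), which here carry no information about entailment.

## 4 Gricean Speakers

### 4.1 Skeletons

The *skeleton* of a text containing $x$ is the subsequence of tokens in $\{x,y,\#\}$ after the first $x$. Let $M$ be the number of copies of $x$ with which the skeleton begins. Let $\mathcal S_0$ be the law of independent draws of $x,y,\#$ with weights $a,b,1$, stopped at $\#$. Probabilities about skeletons are always conditional on $x$ occurring.

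**Lemma 1.** *For every Gricean speaker and every $j\ge0$:*

1. *If $x$ entails $y$, the skeleton has law $\mathcal S_0$, so $\Pr[M\ge j]=(a/B)^j$.*
2. *In any world $w\in[x]\setminus[y]$, we have $\Pr[M\ge j\mid w]=(a/A)^j$.*
3. *The skeleton equals $x^j\#$ with probability $\Pr[M\ge j+1]/a$.*

*Proof.* After the first $x$, the tokens $x$ and $\#$ have weights $a$ and $1$ at every step. The weight of $y$ is always $b$ in case 1 and always $0$ in case 2. So, whatever else is said, the next skeleton token is chosen in these proportions. In every case, it is $x$ exactly $a$ times as often as it is $\#$. ∎

### 4.2 Results

The proof of the following theorem is in Appendix B.

**Theorem 2.** *For all $\alpha,a,b>0$ and $\varepsilon\in(0,1)$,*

$$\frac{a}{3B}\,\varepsilon^{-\gamma}\ \le\ n_{\rm G}\ \le\ 200\left(\frac{B^2}{ab}\right)^{2}\varepsilon^{-\gamma},\qquad\text{where}\quad\gamma=\frac{\ln(B/a)}{\ln(B/A)}.$$

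As $a,b\to0$, we have $\ln(B/a)\sim c(x)$ and $\ln(B/A)\sim e^{-c(y)}$. The two prefactors have logarithms of size $O(c(x)+c(y))$. This gives:

**Corollary 2.1.** *For fixed $\alpha$ and $\varepsilon$, as $c(x),c(y)\to\infty$ at any relative rate,*

$$\ln n_{\rm G}=(1+o(1))\;c(x)\,e^{c(y)}\ln(1/\varepsilon).$$

### 4.3 Discussion

If $x$ entails $y$, every author who asserts $x$ goes on to say $y$ at a fixed small rate. Otherwise some authors never say $y$. The others then find $y$ informative and say it more often, and this excess can exactly offset the missing occurrences. The offset fails only in texts so long that nearly all believers have already said $y$. Such texts are doubly exponentially rare.

The upper bound shows that the confusion raised in the erratum can be resolved by form alone. The lower bound shows that counting long runs of $x$ in the skeleton already attains the optimal exponent.

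## 5 RSA Speakers

The listener in the lower bound of Theorem 2 has an inaccurate prior, and its response to $y$ depends on how often $x$ was repeated. A literal listener has neither freedom. One might hope that this makes testing easy, at least away from the value $\alpha=1$ used in §3.

### 5.1 Results

The proof of the following theorem is in Appendices C and D.

**Theorem 3.** *For every fixed $\alpha>0$ and $\varepsilon\in(0,1)$, as $c(x),c(y)\to\infty$ at any relative rate,*

$$\ln n_{\rm RSA}=\left(\tfrac12+o(1)\right)c(x)\,e^{c(y)}\ln(1/\varepsilon).$$

In this limit, $n_{\rm RSA}=n_{\rm G}^{1/2+o(1)}$. Knowing that the listener is literal saves a square root of the corpus size and no more.

### 5.2 Discussion

A literal listener ignores repetitions. In continuous time, the repetitions of $x$ therefore form a Poisson process independent of the time $T$ at which the author next says $y$. Entailment makes $T$ exponential with rate $b$. Its failure puts an atom at $T=\infty$. Skeletons with $M=j$ reveal a damped $j$th moment of $T$, at a price of roughly $a^{-j}$ texts.

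An atom of mass $\varepsilon$ can be concealed until time $\ln(1/\varepsilon)/b$. Gauss–Laguerre quadrature with $k$ nodes matches $2k$ moments using times up to about $4k$. So about $\ln(1/\varepsilon)/(2b)$ moments can be matched, which accounts for the constant $1/2$. Interpolation at the Laguerre nodes gives the matching test.

## 6 Generality of the Lower Bounds

Like the results of Merrill et al. (2022), our theorems assume no logical structure in $\mathcal X$. Such structure can change the answer.

Suppose an RSA speaker has a sentence $\bar y$ that the test knows to denote $\mathcal W\setminus[y]$. Any text containing both $x$ and $\bar y$ then refutes the entailment. An author outside $[y]$ gives $\bar y$ weight at least $q(\bar y)$ at every step. After saying $x$, such an author says $\bar y$ before $\#$ with probability at least $q(\bar y)/(1+q(\bar y))$. Hence $O((1+e^{c(\bar y)})/\varepsilon)$ texts suffice for admissible speakers.

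A known denial of comparable cost thus removes one exponential. When worlds are belief states, ordinary negation need not provide such a denial, because an author may believe neither $y$ nor its negation.

## 7 Conclusion

For Gricean speakers over an arbitrary language, no rule on texts of bounded length decides entailment. The minimax corpus size is doubly exponential in the cost of the hypothesis, and we found the leading constant of its logarithm for both general and literal listeners. An efficient guarantee for learning entailment from text therefore needs assumptions beyond truthfulness and redundancy. Finding the weakest such assumptions is a natural next question.

## References

Emily M. Bender and Alexander Koller. 2020. Climbing towards NLU: On meaning, form, and understanding in the age of data. *ACL*.

T. Tony Cai and Mark G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2).

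Emily Cheng and Ryan Cotterell. 2026. A formal limitation on learning human language from textual corpora. arXiv:2608.28560.

Noah D. Goodman and Michael C. Frank. 2016. Pragmatic language interpretation as probabilistic inference. *Trends in Cognitive Sciences*, 20(11).

Nick Gravin, Enze Sun, and Zhihao Gavin Tang. 2023. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*. arXiv:2204.01418.

H. Paul Grice. 1975. Logic and conversation. In *Speech Acts*.

Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Ross Maller and Xian Zhou. 1996. *Survival Analysis with Long-Term Survivors*. Wiley.

William Merrill, Yoav Goldberg, Roy Schwartz, and Noah A. Smith. 2021. Provable limitations of acquiring meaning from ungrounded form: What will future language models understand? *TACL*, 9.

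William Merrill, Alex Warstadt, and Tal Linzen. 2022. Entailment semantics can be extracted from an ideal language model. *CoNLL*. Version with erratum: arXiv:2209.12407.

William Merrill, Zhaofeng Wu, Norihito Naka, Yoon Kim, and Tal Linzen. 2024. Can you learn semantics through next-word prediction? The case of entailment. arXiv:2402.13956.

András Prékopa. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

Gábor Szegő. 1975. *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Alexandre B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

Yihong Wu and Pengkun Yang. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6).

## A Limitations

**Worst-case languages.** Our lower bounds limit what the Gricean assumptions can guarantee. They do not show that English is a hard instance, and a compositional lexicon could be much easier. Theorem 1 uses a uniform prior and equal costs, but needs $\alpha=1$. The lower bound in Theorem 3 covers every $\alpha$, but uses very large auxiliary vocabularies and very long texts.

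**Speaker assumptions.** The upper bounds assume known costs and exact truthfulness and redundancy. We do not propose them as practical methods.

## B Gricean Speaker Proofs

**Lemma 2.** *Let $\mathcal S$ be a skeleton law that satisfies part 3 of Lemma 1 and continues with an independent draw from $\mathcal S_0$ after its first $y$. If $\Pr[M\ge j]=(a/B)^j$ for all $j\le m$, then $\mathrm{TV}(\mathcal S,\mathcal S_0)\le(a/B)^m$.*

*Proof.* For $j<m$, the two laws give the same probability to $M=j$ and to $x^j\#$. By subtraction, they give the same probability to the prefix $x^jy$. So they agree on every skeleton with $M<m$. The remaining mass is $(a/B)^m$. ∎

*Proof of Theorem 2.* Let $m_*=\lceil\ln(1/\varepsilon)/\ln(B/A)\rceil$.

**Upper bound.** Put $m=m_*+1$, $\pi=(a/B)^m$ and $\beta=b/B$. By Lemma 1, $\Pr[M\ge m]=\pi$ if $v=0$. If $v\ge\varepsilon$, then

$$\Pr[M\ge m]\ \ge\ \varepsilon(a/A)^m\ \ge\ \pi B/A\ \ge\ \pi(1+\beta).$$

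Take $n'=\lceil48/(\pi\beta^2)\rceil$ texts containing $x$. Reject entailment if more than $n'\pi(1+\beta/2)$ of them have $M\ge m$. By Chebyshev's inequality and monotonicity of the binomial law in its parameter, the error is at most $8/(n'\pi\beta^2)\le1/6$.

Among $4n'$ texts, fewer than $n'$ contain $x$ with probability at most $1/n'\le1/6$. Finally, $4n'\le200/(\pi\beta^2)$ and $1/\pi\le(B/a)^2\varepsilon^{-\gamma}$.

**Lower bound.** Now put $m=m_*-1$, and choose $\varepsilon'$ with $\varepsilon<\varepsilon'<(A/B)^m$. For $0\le j\le m$, let

$$h_j=(a/B)^j-\varepsilon'(a/A)^j>0.$$

Set $R_j=(a/B)^{j+1}/h_{j+1}$ for $j<m$, and $R_j=2$ for $j\ge m$. Direct substitution gives

$$h_{j+1}=\frac{a}{A+bR_j}\,h_j\qquad(j<m).\tag{3}$$

Let $\mathcal X=\{x,y\}$. The first speaker has four worlds: $w_x$ verifies only $x$, $w_y$ verifies only $y$, and $w_1,w_2$ verify both. Choose $\eta>0$ with $\eta R_j^{1/\alpha}<1/2$ for all $j$. Let $\lambda$ give masses $\frac12,\eta,\frac12-\eta$ to $w_x,w_1,w_2$.

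The listener starts with mass $1-\delta$ on $w_y$ and $\delta\lambda$ elsewhere. It updates by conditioning, with one exception. After the text $x^{j+1}y$, it puts mass $\eta R_j^{1/\alpha}$ on $w_1$ and the rest on $w_2$. This listener satisfies Definition 1.

The true prior gives mass $\delta$ to each of $w_y,w_2$. It splits the rest between $w_x$ and $w_1$ in the ratio $\varepsilon':1-\varepsilon'$.

Let $\delta\to0$. The initial weight $a\delta^{-\alpha}$ of $x$ diverges, while the other initial weights stay bounded. So the text begins with $x$ with probability tending to 1, and $v\to\varepsilon'$. The speaker is therefore admissible for small $\delta$.

In world $w_1$, the weight of $y$ after $x^{j+1}$ is $bR_j$. Since $h_0=1-\varepsilon'$, equation (3) shows that in the limit

$$\Pr[M\ge j]=\varepsilon'(a/A)^j+h_j=(a/B)^j\qquad(j\le m).$$

Once both sentences have been said, all tokens are redundant. Hence Lemma 2 applies to the limiting skeleton law.

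The second speaker has only the worlds $w_y,w_1$, so $x$ entails $y$. Its listener starts from $(1-\delta,\delta)$ and updates by conditioning. Its true prior is $(\delta,1-\delta)$. In the limit, it produces $x$ followed by a draw from $\mathcal S_0$.

The two text laws are within $(a/B)^m+o(1)$ in total variation. By (2),

$$n_{\rm G}\ge\tfrac13(B/a)^m\ge\frac a{3B}\,\varepsilon^{-\gamma}.\qquad∎$$

## C Upper Bound for RSA Speakers

### C.1 Waiting Times

Let $T\in[0,\infty]$ be random. In the *race with waiting time $T$*, the tokens $x$ and $\#$ arrive as Poisson processes of rates $a$ and $1$, independent of each other and of $T$. The first $y$ arrives at time $T$. Let $M$ count the copies of $x$ before the first $y$ or $\#$. Then

$$\Pr[\text{the race begins }x^jy]=\mathbb E\left[\mathbf 1_{T<\infty}\,e^{-AT}\frac{(aT)^j}{j!}\right],\tag{4}$$

$$\Pr[M\ge j+1]=\int_0^\infty a\,e^{-A\tau}\frac{(a\tau)^j}{j!}\Pr[T>\tau]\,d\tau.\tag{5}$$

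The probability of $x^j\#$ is the integral (5) without its leading factor $a$, so part 3 of Lemma 1 holds for any race. Equation (5) also gives $\Pr[M\ge j]\le(a/A)^j$.

**Lemma 3.** *For an RSA speaker, the skeleton up to its first $y$ or $\#$ is distributed as a race with $\Pr[T=\infty]\ge v$. If $x$ entails $y$, then $T$ is exponential with rate $b$.*

*Proof.* Condition on $w$ and on the text up to the first $x$. Let each token arrive at a rate equal to its current weight, and let the process continue past $\#$. Up to the first $\#$, the sequence of arrivals has the speaker's law.

The rates depend on the text $z$ only through $[z]$, which takes finitely many values. The tokens $x$ and $\#$ have constant rates and do not change $[z]$. So the arrivals of $x$, of $\#$, and of all other sentences form three independent processes.

Let $T$ be the first arrival of $y$. Its rate is always $0$ if $w\notin[y]$, and always $b$ if $x$ entails $y$. Averaging over the conditioning finishes the proof. ∎

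### C.2 Quadrature

We use the following classical facts (Szegő, 1975). The $k$th Laguerre polynomial has zeros $0<t_1<\dots<t_k$. There are weights $\omega_i>0$ such that

$$\sum_{i=1}^k\omega_iP(t_i)=\int_0^\infty P(t)e^{-t}dt\qquad\text{for all polynomials with }\deg P<2k.\tag{6}$$

The zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2k-1$ and off-diagonal $1,\dots,k-1$. Its row sums give $t_k<4k$. The Rayleigh quotient of the indicator of the last $\lceil\sqrt k\rceil$ coordinates gives $t_k\ge4k-O(\sqrt k)$.

Define

$$F(\theta)=\sum_i\omega_ie^{\theta t_i},\qquad H(\theta)=1+(\theta-1)F(\theta),\qquad\Lambda_k=F(1).$$

Both halves of Theorem 3 follow from one inequality for $H$, applied on opposite sides of $\theta=1$.

**Lemma 4.** *For all $\theta>0$, we have $H(\theta)\le e^{\Lambda_k(\theta-1)}$. Moreover, $\Lambda_k=(4+o(1))k$.*

*Proof.* By (6), $F(\theta)=(1-\theta)^{-1}+O(\theta^{2k})$ near $0$. So $H$ and its first $2k-1$ derivatives vanish at $0$. Also, $H$ is annihilated by the differential operator $\partial\prod_i(\partial-t_i)^2$, of order $2k+1$.

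The functions with these two properties form a one-dimensional space. On $[0,\infty)$, it is spanned by the convolution of the $2k+1$ functions $e^{\xi\theta}\mathbf 1_{\theta\ge0}$, where $\xi$ runs through the list $0,t_1,t_1,\dots,t_k,t_k$. Since $H(1)=1$, $H$ is a positive multiple of this convolution.

Convolution preserves log-concavity (Prékopa, 1973). So $\ln H$ lies below its tangent at $1$, whose slope is $H'(1)=\Lambda_k$. This proves the inequality. Letting $\theta\to\infty$ in it gives $\Lambda_k\ge t_k\ge4k-O(\sqrt k)$.

For the reverse bound, rescale the convolution integral to the unit simplex. This gives $H(\theta)=C\theta^{2k}\,\mathbb E e^{\theta Y}$, where $Y\in[0,4k]$ is a random convex combination of the list. Taking the logarithmic derivative at $1$ gives $\Lambda_k\le6k$. Since $\ln\mathbb Ee^{\theta Y}$ is convex, we also have $(\ln H)''\ge-2k$ on $[1,\infty)$. Thus, for $\delta>0$,

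$$e^{\Lambda_k\delta-k\delta^2}\le H(1+\delta)\le1+\delta\Lambda_ke^{4k\delta}\le(1+6k\delta)e^{4k\delta}.$$

Taking $\delta=k^{-1/2}$ yields $\Lambda_k\le4k+O(\sqrt k\ln k)$. ∎

### C.3 The Test

Assume $a,b\le1$. Let $k$ be the least integer with $\Lambda_k\ge(B/b)\ln(1/\varepsilon)+1$. By Lemma 4,

$$k=\left(\tfrac14+o(1)\right)e^{c(y)}\ln(1/\varepsilon).\tag{7}$$

Put $\theta=A/B$. Let $P(t)=\sum_{j<2k}\pi_jt^j$ agree with $e^{\theta t}$ in value and first derivative at each $t_i$. The Hermite remainder $e^{\theta t}-P(t)$ is $\prod_i(t-t_i)^2$ times a positive factor, so $P(t)\le e^{\theta t}$.

For a text containing $x$, define

$$V=\begin{cases}j!\,\pi_j\,(B/a)^j&\text{if the skeleton begins }x^jy\text{ with }j<2k,\\0&\text{otherwise.}\end{cases}$$

**Mean.** By Lemma 3 and (4), $\mathbb EV=\mathbb E[\mathbf 1_{T<\infty}e^{-AT}P(BT)]$. Since $P(BT)\le e^{AT}$, we have $\mathbb EV\le1-\varepsilon$ whenever $v\ge\varepsilon$.

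If $v=0$, then $T$ is exponential with rate $b$. Using $1-\theta=b/B$, equation (6) and Lemma 4,

$$\mathbb EV=\frac bB\int_0^\infty P(t)e^{-t}dt=(1-\theta)F(\theta)=1-H(\theta)\ \ge\ 1-\varepsilon e^{-b/B}.$$

The two cases are separated by at least $\Delta=\varepsilon b/(2B)$.

**Variance.** Write $P$ in Newton form, $P(t)=\sum_{r<2k}d_r\prod_{i=1}^r(t-\xi_i)$, where all $\xi_i\in[0,4k]$. The mean value theorem for divided differences gives $0<d_r\le e^{4k}/r!$. Hence

$$j!\,|\pi_j|\le e^{4k}\sum_{r\ge j}\frac{(4k)^{r-j}}{(r-j)!}\le e^{8k}.$$

Since $\Pr[M\ge j]\le(a/A)^j$,

$$\mathbb EV^2\le e^{16k}\sum_{j<2k}\left(\frac{B^2}{aA}\right)^j\le2k\,e^{16k}(9/a)^{2k}.$$

Accept entailment when the sample mean of $V$ exceeds $1-\varepsilon+\Delta/2$. By Chebyshev's inequality, $O(k\,e^{16k}(9/a)^{2k}\Delta^{-2})$ texts containing $x$ give error at most $1/6$. As in Appendix B, four times as many unrestricted texts suffice. Therefore

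$$\ln n_{\rm RSA}\le2k\,c(x)+O\big(k+c(y)+\ln(1/\varepsilon)\big).$$

With (7), this proves the upper bound in Theorem 3. ∎

## D Lower Bound for RSA Speakers

We first choose a waiting time that imitates entailment. We then show that RSA speakers can approximately follow prescribed scripts. Finally, we write scripts that produce this waiting time and reveal almost nothing else.

### D.1 Matching Moments

For small $b$, let $k$ be the largest integer with $\Lambda_k<(A/b)\ln(1/\varepsilon)$. It also satisfies (7). Define

$$\varepsilon'=\frac1{H(B/A)},\qquad\tau_i=\frac{t_i}A,\qquad\mu_i=\varepsilon'\,\frac bA\,\omega_i\,e^{B\tau_i}.$$

Lemma 4 gives $\varepsilon'>\varepsilon$. Also $\sum_i\mu_i=\varepsilon'(H(B/A)-1)=1-\varepsilon'$, so $\varepsilon'<1$.

Define a skeleton law $\mathcal S_1$ as follows. The tokens $x$ and $\#$ arrive at rates $a$ and $1$. With probability $\varepsilon'$, $y$ never arrives. With probability $\mu_i$, $y$ arrives at rate $b$, and also at time $\tau_i$ if it has not arrived earlier. Stop at the first $\#$.

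**Lemma 5.** $\mathrm{TV}(\mathcal S_0,\mathcal S_1)\le(a/B)^{2k}$.

*Proof.* Let $T$ be the first arrival of $y$, ignoring the stop. Let $\nu$ be the signed measure on $[0,\infty)$ obtained from $\varepsilon'be^{bt}dt$ by subtracting an atom of mass $\mu_i$ at each $\tau_i$. Then

$$\Pr[T>\tau]=\varepsilon'+e^{-b\tau}\Big(1-\varepsilon'-\sum_{\tau_i\le\tau}\mu_i\Big)=e^{-b\tau}\big(1+\nu([0,\tau])\big).$$

For $j<2k$, write $\int_t^\infty\tau^je^{-B\tau}d\tau=e^{-Bt}Q_j(t)$, where $Q_j$ is a polynomial of degree $j$. By Fubini's theorem and (6),

$$\int_0^\infty\tau^je^{-B\tau}\nu([0,\tau])\,d\tau=\varepsilon'b\int_0^\infty e^{-At}Q_j(t)\,dt-\varepsilon'\frac bA\sum_i\omega_iQ_j(t_i/A)=0.$$

So (5) takes the same value as for an exponential waiting time of rate $b$. Thus $\Pr[M\ge j]=(a/B)^j$ for $j\le2k$. After the first $y$, the process has rates $a,b,1$. Lemma 2 now applies. ∎

### D.2 Scripted Speakers

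Fix a rate $r>0$ and a finite set of additional sentences, called *fillers*. A *script* specifies whether $y$ is *believed*, and lists distinct sentences $u_1=x,u_2,\dots,u_J$ taken from $x$, $y$ and the fillers. Each item is marked *urgent* or *timed*, subject to two rules:

* Only fillers may be timed.
* The sentence $y$ may be listed only if it is believed, and then it must directly follow an urgent item.

A *performance* of the script is generated as follows. Let $u$ be the first listed item not yet said. If $u$ is urgent, say it. Otherwise, draw the next token with weight $a$ for $x$, $1$ for $\#$, $b$ for $y$ if it is believed, and $r$ for $u$ if any item remains. Stop at $\#$.

**Lemma 6.** *Let $\mathcal D_0,\mathcal D_1$ be distributions on scripts. Suppose that under $\mathcal D_0$, $y$ is always believed and never listed. Suppose that under $\mathcal D_1$, $y$ is not believed with a probability in $(\varepsilon,1)$. Let $\mathcal P_0,\mathcal P_1$ be the laws of their performances. Then, for every $\alpha>0$,*

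$$n_{\rm RSA}\cdot\mathrm{TV}(\mathcal P_0,\mathcal P_1)\ge1/3.$$

*Proof.* Add $K$ further sentences $h_1,\dots,h_K$, called *headers*. Give every filler and header the value $q=\delta$. For $e\in\{0,1\}$, we build a random RSA speaker by drawing scripts $\sigma_1,\dots,\sigma_K$ independently from $\mathcal D_e$. The sentences and costs do not depend on $e$ or on this draw.

**Worlds.** There are two kinds.

* The *author world* $w_i$ has prior $(1-\eta)/K$. It verifies $x$, all fillers, and the single header $h_i$. It verifies $y$ exactly when $\sigma_i$ believes $y$.
* Each script $\sigma=(u_1,\dots,u_J)$ in the support of $\mathcal D_e$ has *decoy worlds* $g_1,\dots,g_{J+1}$. They verify exactly those headers $h_i$ with $\sigma_i=\sigma$. Among the other sentences, $g_j$ falsifies only $u_j$, and $g_{J+1}$ falsifies none.

The decoy $g_j$ has prior $\eta m_j/|\mathrm{supp}\,\mathcal D_e|$, where $\sum_jm_j=1$ and

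$$\frac{m_{j+1}}{m_j}=\begin{cases}\delta^{2/\alpha}&\text{if }u_j\text{ is urgent},\\(\delta/r)^{1/\alpha}&\text{if }u_j\text{ is timed}.\end{cases}$$

We let $K\to\infty$, then $\eta\to0$, then $\delta\to0$. The decoys will write almost no texts, but they will dominate the listener's beliefs once a header has been said.

**The first token.** The sentence $x$ and each filler have prior probability at least $1-\eta$. With probability tending to 1 over the scripts, the prior probability of $y$ is bounded below by a positive constant. So in world $w_i$, the tokens other than $h_i$ have bounded total weight. The weight of $h_i$ is at least $\delta(\eta+1/K)^{-\alpha}$, which diverges. Hence the author opens with $h_i$ with probability tending to 1.

**Later tokens.** After $h_i$, the remaining worlds are $w_i$ and the decoys of $\sigma_i$. Nothing this author can say eliminates $g_{J+1}$. So as $K\to\infty$, the weights converge to those computed from the decoys alone.

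To describe these weights, let $U$ consist of $J+1$ and the indices of the unsaid items, and let $m(U)=\sum_{j\in U}m_j$. An unsaid item $u_j$ has weight

$$q(u_j)\left(\frac{m(U)}{m(U)-m_j}\right)^\alpha.$$

Every other true token $u$ has weight $q(u)$.

Now let $\delta\to0$, and suppose $j=\min U\le J$. Every later mass is $o(m_j)$, with three consequences.

* Each true token $u\ne u_j$ has weight $q(u)(1+o(1))$. This vanishes for fillers and headers.
* If $u_j$ is urgent, its weight is $\Omega(q(u_j)\delta^{-2})$, which diverges.
* If $u_j$ is timed and $j+1\in U$, its weight tends to $r$.

Along a performance, the condition $j+1\in U$ always holds when $u_j$ is timed. This is because only $y$ can be said out of turn, and $y$ never directly follows a timed item. If no item remains, each true token has weight $q(u)$.

So the probability of each complete performance converges to its probability under the script. The latter probabilities sum to 1, and hence the convergence holds in total variation. It is uniform over the finitely many scripts.

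**The corpus.** For $e=0$, $y$ is true in every world, so $v=0$. For $e=1$, the law of large numbers gives $v>\varepsilon$ with probability tending to 1. In both cases, the frequency of $x$ tends to 1. The random speaker is therefore admissible with probability tending to 1.

Fix $n=n_{\rm RSA}$, which is finite by Theorem 2. With probability tending to 1, the $n$ texts come from distinct author worlds, whose scripts are independent. Averaged over the scripts, the corpus is thus within $o(1)$ of $n$ independent texts, each consisting of a uniform header followed by an independent draw from $\mathcal P_e$.

The two averaged corpus laws are within $n\,\mathrm{TV}(\mathcal P_0,\mathcal P_1)+o(1)$ of each other. A test as in Definition 3 separates them with error at most $1/3+o(1)$. Passing to the limit proves the claim. ∎

### D.3 Hiding the Clock

A script can measure time by counting timed fillers. A reader could count them too, and so learn more about $T$ than the skeleton shows. We prevent this with the following result.

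**Lemma 7** (Gravin et al., 2023, Lemma 2.4 of the arXiv version). *For every $D$ and $\zeta>0$, there is a finitely supported random sequence of positive integers $\varphi(1)<\dots<\varphi(D)$ with the following property. For any $I,I'\subseteq\{1,\dots,D\}$ of equal size, the laws of the subsequences $\varphi_I$ and $\varphi_{I'}$ are within $\zeta$ in total variation.*

Let $r$ be a large integer, and apply Lemma 7 with $D=r^2$ and $\zeta=1/r$. Double all values of $\varphi$, which preserves the property, and put $\varphi(0)=0$.

Take fillers $f_1,f_2,\dots$ up to the largest possible value of $\varphi(D)$. *Block $j$* is the list $f_{\varphi(j-1)+1},\dots,f_{\varphi(j)}$, with its first item timed and the rest urgent. Each block has at least two items, so it ends with an urgent one.

Every script lists $x$ followed by blocks $1,\dots,D$. Under $\mathcal D_0$, $y$ is believed and not listed. Under $\mathcal D_1$, we make the following choice independently of $\varphi$:

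* With probability $\varepsilon'$, $y$ is not believed.
* With probability $\mu_i$, $y$ is believed and is inserted as an urgent item after block $\lceil r\tau_i\rceil$.

For large $r$, these distributions satisfy the hypotheses of Lemma 6.

**Lemma 8.** *For these scripts,* $\limsup_{r\to\infty}\mathrm{TV}(\mathcal P_0,\mathcal P_1)\le\mathrm{TV}(\mathcal S_0,\mathcal S_1)$.

*Proof.* Generate a performance in continuous time, with urgent items taking no time. The blocks are said at the first $D$ points of a Poisson process of rate $r$. Independently, $x$, $\#$ and (if believed) $y$ arrive at rates $a$, $1$ and $b$. A listed $y$ is said directly after its block, unless it has already been said.

Suppose the skeleton has $t$ tokens, and let $I_j$ be the number of blocks said before the $j$th. The text is determined by the skeleton and the filler counts $\varphi(I_1),\dots,\varphi(I_t)$. The skeleton and the indices $I_j$ are jointly independent of $\varphi$.

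Hold the processes for $x,y,\#$ fixed and let $r\to\infty$. The time of block $\lceil r\tau_i\rceil$ converges in probability to $\tau_i$. Almost surely, none of the three processes has a point at $\tau_i$. So with probability tending to 1, the skeleton equals the one generated by the definition of $\mathcal S_e$.

The times of its tokens converge to distinct positive finite limits, and the ratios $I_j/r$ converge in probability to the same limits. Hence $1\le I_1<\dots<I_t\le D$ with probability tending to 1.

On this event, condition on the skeleton and the indices. By Lemma 7, the law of the filler counts is within $1/r$ of the law of $\varphi(1),\dots,\varphi(t)$.

Thus $\mathcal P_e$ is within $o(1)$ of the following law: draw a skeleton from $\mathcal S_e$, and insert fillers according to an independent draw of $\varphi(1),\dots,\varphi(t)$ (inserting none if $t>D$). This insertion rule is the same for both values of $e$, so it cannot increase total variation. ∎

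Combining Lemmas 5, 6 and 8 gives, for every $\alpha>0$,

$$n_{\rm RSA}\ \ge\ \tfrac13\,(B/a)^{2k}\ \ge\ \tfrac13\,e^{2k\,c(x)}.$$

Since $k$ satisfies (7), this proves the lower bound in Theorem 3. ∎
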